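# Diffusion Thompson Sampling Is Critically Guided

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Thompson sampling (dTS) replaces the posterior under a diffusion prior with a closed-form approximation whose error is unknown for non-linear models. We analyze it when the diffusion model is perfectly trained and arbitrarily deep. For every compactly supported prior, the approximation contracts at the parametric rate up to logarithms. However, it sits exactly at a phase transition and draws a wrong mode with probability of order $1/k$ after $k$ observations. On independent arms with finitely supported priors, its Bayes regret is therefore $\tilde\Theta(\sqrt n)$, against $O(\log n)$ for exact Thompson sampling. Scaling its data term by $1-\epsilon$ makes this regret linear, while scaling it by $1+\epsilon$ lowers it to $n^{O(\epsilon)}$.

## 1 Introduction

In a contextual bandit, an agent learns which actions pay well from the rewards of those it tries. Thompson sampling does this by acting on a posterior sample, and a good prior can make it much faster. Diffusion models provide rich priors, but their posteriors are intractable. Aouali [4] proposed dTS, which derives the exact posterior of a linear diffusion model and then substitutes the non-linear links into the resulting formulas. One sample costs one pass through the model. The regret analysis in [4] covers only linear links, where nothing is approximated.

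We ask what dTS does when its diffusion model is *as good as possible*, with an exact denoiser and depth tending to infinity. The answer comes from a balance of two forces. Suppose that the data point to a mode $\theta$ while the chain is near another mode $m$. The denoiser pulls toward $m$, and the data term pulls toward $\theta$ with asymptotically *the same strength*. The chain is thus drawn to the midpoint, on the boundary between the two modes, where only its noise can free it. We show that this noise suffices for every prior, but only just, and we determine the consequences for regret.

The closest guarantee is due to Kveton et al. [13], who prove consistency of a different sampler at fixed depth, without a rate. In the deep limit, the dTS update becomes the pseudo-likelihood guidance of Meng and Kabashima [14] with unit weight. To our knowledge, ours is the first contraction rate for this guidance under general priors, and the first regret analysis of the dTS approximation with non-linear links. Appendix A discusses further related work.

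## 2 Setting

We use the shared-parameter model of [4, Section 3.3]. A parameter $\theta$ is drawn from a distribution $\nu$ on the closed unit ball of $\mathbb R^d$. In round $t\in[n]$, the agent sees a context $X_t$, chooses $A_t\in[K]$, and receives $Y_t\sim\mathcal N(\varphi(X_t,A_t)^\top\theta,\sigma^2)$, where $|\varphi|\le1$. The Bayes regret is
$$\mathcal{BR}(n)=\mathbb E\Big[\sum_{t=1}^n\max_a\varphi(X_t,a)^\top\theta-\varphi(X_t,A_t)^\top\theta\Big].$$
The *$K$-armed bandit* is the case where $d=K$ and $\varphi(x,a)$ is the $a$-th basis vector.

The exact denoiser $D_s(\psi)$ at noise variance $s$ is the mean of
$$\nu_{s,\psi}(dm)\propto e^{-|\psi-m|^2/(2s)}\,\nu(dm).$$
Given noise levels $0=\tau_0<\tau_1<\dots<\tau_L=1$, the *perfectly trained* diffusion model is
$$\psi_L\sim\mathcal N(0,I),\qquad \psi_{\ell-1}\mid\psi_\ell\sim\mathcal N(f_\ell(\psi_\ell),\delta_\ell I),\qquad f_\ell(\psi)=\psi+\frac{\delta_\ell}{\tau_\ell}\big(D_{\tau_\ell}(\psi)-\psi\big),\tag{1}$$
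where $\delta_\ell=\tau_\ell-\tau_{\ell-1}$ and $\psi_0$ is the generated parameter.

## 3 Diffusion Thompson sampling at infinite depth

### 3.1 Algorithm

The data enter through the precision $G=\sigma^{-2}\sum_{i<t}\varphi(X_i,A_i)\varphi(X_i,A_i)^\top$ and any least-squares estimate $y$. Let $G_s=G(I+sG)^{-1}$. Under (1), the recursions of [4] reduce to
$$\begin{aligned}\psi_L&\sim\mathcal N\big((I+G_1)^{-1}G_1y,\ (I+G_1)^{-1}\big),\\ \psi_{\ell-1}\mid\psi_\ell&\sim\mathcal N\big(f_\ell(\psi_\ell)+\delta_\ell G_{\tau_\ell}(y-f_\ell(\psi_\ell)),\ \delta_\ell(I-\delta_\ell G_{\tau_\ell})\big).\end{aligned}\tag{2}$$
The agent then plays an action that is best for the sample.

To take the deep limit, write $s=e^{-u}$ for $u\ge0$ and $M=sG_s$. Let $Z_0$ have the law of $\psi_L$ in (2), and let
$$dZ_u=\big[\underbrace{D_s(Z_u)-Z_u}_{\text{denoiser}}+\underbrace{\gamma M(y-Z_u)}_{\text{data}}\big]du+\sqrt s\,dB_u,\tag{3}$$
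where $B$ is a Brownian motion. **dTS corresponds to $\gamma=1$.** We allow any guidance weight $\gamma\in(0,2]$ to show what is special about this value.

**Proposition 1 (Deep limit).** *Almost surely, $Z_u$ converges to a point $\tilde\theta\in\operatorname{supp}\nu$. Denote its law by $Q$. For $\gamma=1$, the output of (2) converges in law to $Q$ when first the mesh of the grid on $[\tau_1,1]$, and then $\tau_1$, tend to zero.*

From now on, dTS means the algorithm that samples from $Q$. Without data, $Q$ has density in $[e^{-1},e^2]$ with respect to $\nu$ (Appendix B.3). Drawing $\theta$ from the diffusion model instead of $\nu$ therefore changes only the constants in our regret bounds.

### 3.2 Accuracy of the posterior approximation

Our first result needs no smoothness, log-concavity or separation of modes.

**Theorem 2 (Contraction for every prior).** *Let $\gamma=1$ and $G\succeq I/r$ with $0<r\le1$. Define*
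$$\kappa=-\log\int e^{-|m-y|^2/(2r)}\nu(dm),\qquad \Lambda=100+\log\|G\|.$$
*Then, for an absolute constant $C$,*
$$\mathbb E_Q|\tilde\theta-y|^2\le C\,r\,(d+\kappa)^3\Lambda^6 .$$

Here $\kappa$ measures how surprising $y$ is under the prior, and it is typically $\tilde O(d)$. Chebyshev's inequality now gives a tail of order $r/x^2$ at distance $x$. The next theorem shows that this crude estimate is tight. Two distinct atoms $\theta,m$ of $\nu$ are *neighbors* if the closed ball with diameter $[\theta,m]$ contains no other atom. An atom nearest to $\theta$ is always a neighbor of $\theta$.

**Theorem 3 (Criticality).** *Let $\nu$ have finite support, let $\theta,m$ be neighbors, let $G=I/r$, and put $z=|y-\theta|/\sqrt r$. There are $c,C,r_0>0$, depending only on $\nu$ and $\gamma$, such that the following hold for $r\le r_0$.*

*(a) If $\gamma<1$ and $|y-\theta|\le r^{2/5}$, then $Q(\{m\})\ge c$.*

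*(b) If $\gamma=1$, then $1-Q(\{\theta\})\le Cr(1+z^2)^3\log^6(1/r)$. If also $|y-\theta|\le r^{2/5}$, then $Q(\{m\})\ge cr$.*

*(c) If $\gamma>1$, then $1-Q(\{\theta\})\le\exp\big(C(1+z^2)-cr^{-c}\big)$.*

When $\theta$ is the true parameter, $|y-\theta|$ is of order $\sqrt r$, so the condition on $y$ holds with high probability. The exact posterior then gives $m$ mass $e^{-\Theta(1/r)}$, whereas dTS gives it mass $\tilde\Theta(r)$.

## 4 Regret analysis

**Diverse contexts.** If every direction is explored regardless of the sample, contraction is enough. Let $a(x,m)$ be the action played in context $x$ for the sample $m$.

**Theorem 4.** *Let $\gamma=1$ and let $\nu$ be arbitrary. Suppose that contexts are i.i.d., independent of $\theta$, and satisfy $\mathbb E[\varphi(X,a(X,m))\varphi(X,a(X,m))^\top]\succeq\lambda I$ for some $\lambda>0$ and all $m\in\operatorname{supp}\nu$. Then*
$$\mathcal{BR}(n)=\tilde O\big(\sigma d^{3/2}\sqrt{n/\lambda}+(1+\sigma^2)/\lambda\big).$$

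**Independent arms.** When the agent must explore on its own, the heavy tail sets the regret. After $k$ pulls, a suboptimal arm is pulled again with probability about $1/k$, so it is pulled about $\sqrt n$ times in total.

**Theorem 5.** *In the $K$-armed bandit, let $\nu$ be a product of distributions with finite, pairwise disjoint supports, under which the best arm is not deterministic. For all large $n$,*
$$\begin{aligned}&\gamma<1:&&\mathcal{BR}(n)\ge cn,\\ &\gamma=1:&&c\sqrt n\le\mathcal{BR}(n)\le C\sqrt n\,\log^{9/2}n,\\ &\gamma>1:&&\mathcal{BR}(n)\le n^{2(\gamma^2-1)+o(1)}.\end{aligned}$$
*The constants $c,C>0$ depend only on $\nu,\sigma,\gamma$. Both lower bounds already hold on a single fixed instance.*

**Correlated arms.** Unobserved directions tip the balance toward the wrong mode.

**Theorem 6.** *In the $K$-armed bandit with $\gamma=1$, let $\nu$ have finitely many atoms, each with a unique best arm. Let $P$ project onto the arms that are best for some atom. Suppose that two atoms $\theta,m$ have different best arms and that*
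$$|P(\theta-m)|<\min_{m'\in\operatorname{supp}\nu\setminus\{m\}}|m'-m|.$$
*Then $\mathcal{BR}(n)\ge cn$ for some $c>0$ and all $n$.*

For example, the uniform prior on $(\frac12,0,0)$ and $(0,\frac12,-\frac12)$ gives linear regret. The cause is the third arm, which is never worth playing.

**Technical contributions.** At $\gamma=1$ the drift can vanish far from the truth, so the distance to $y$ is not a Lyapunov function. We combine the sum and the difference of two energies, one for the prior and one for the data. Whenever the sum decays too slowly, the difference has non-degenerate noise, and concavity turns this noise into decay. For the lower bound, an exact change of variables turns the trapped chain into a Brownian motion with drift proportional to $r$.

**Limitations.** We treat exact denoisers, Gaussian rewards and the variance-exploding schedule (1). The experiments in [4] use learned variance-preserving models, which we do not analyze. Our lower bounds concern finitely supported priors, and our rates match only up to logarithms.

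### 4.1 Discussion

**The cost of the approximation.** Under the priors of Theorems 5 and 6, exact Thompson sampling has Bayes regret $O(\log n)$ (Appendix D.4). The polynomial regret is therefore caused by the approximation. For independent arms, taking $\gamma=1.01$ lowers the exponent from $1/2$ to below $0.05$ at no computational cost. Meng and Kabashima [14] use weights above one in their experiments, and Theorem 3 gives a reason to do so.

**Finite depth.** In Theorems 5 and 6, every atom has a unique best arm. Proposition 1 then gives convergence of the action probabilities for each history, and hence of the $n$-round regret. At any given horizon, the lower bounds for $\gamma=1$ thus also hold for sufficiently deep finite models, with $c$ halved. We do not quantify the depth required.

## 5 Conclusion

With a perfectly trained deep prior, dTS contracts at nearly the parametric rate for every compactly supported prior, and no smaller guidance weight does so. Operating at this threshold produces heavy tails. They cost $\sqrt n$ regret on easy problems, and unobserved directions can make the regret linear. Extending the analysis to learned denoisers is a natural next step.

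## References

[1] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[2] S. Agrawal, N. Goyal. Further optimal regret bounds for Thompson sampling. AISTATS, 2013.

[3] B. Anderson. Reverse-time diffusion equation models. Stochastic Process. Appl., 1982.

[4] I. Aouali. Diffusion models meet contextual bandits. NeurIPS, 2025. arXiv:2402.10028.

[5] H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. Management Science, 2021.

[6] B. Burns, S. Fridovich-Keil. When, why, and how do diffusion posterior samplers fail? A finite-sample lens. arXiv:2605.30330.

[7] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074.

[8] B. Delyon, Y. Hu. Simulation of conditioned diffusion and application to parameter estimation. Stochastic Process. Appl., 2006.

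[9] Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. ICML, 2023.

[10] A. Dvoretzky, P. Erdős. Some problems on random walk in space. Second Berkeley Symposium, 1951.

[11] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[12] Y. Jiao, N. Li, C. Cai, Y. Chen, G. Li. Provable diffusion-based posterior sampling for linear inverse problems via DDIM. arXiv:2607.19333.

[13] B. Kveton, B. Oreshkin, Y. Park, A. Deshmukh, R. Song. Online posterior sampling with a diffusion prior. NeurIPS, 2024.

[14] X. Meng, Y. Kabashima. Diffusion model based posterior sampling for noisy linear inverse problems. arXiv:2211.12343.

[15] A. Parulekar, L. Rout, K. Shanmugam, S. Shakkottai. Efficient approximate posterior sampling with annealed Langevin Monte Carlo. arXiv:2508.07631.

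[16] M. Phan, Y. Abbasi-Yadkori, J. Domke. Thompson sampling and approximate inference. NeurIPS, 2019.

[17] W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai, M. Delgadino. Diffusion-based posterior sampling: A Feynman–Kac analysis of bias and stability. arXiv:2605.06538.

[18] J. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report, 2011.

# Supplementary materials

**Notation.** Throughout, $s=e^{-u}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_G^2=x^\top Gx$. The generator of (3), including $\partial_u$, is $\mathcal L$. Constants $c,C>0$ may change between lines. They are absolute in Appendix C.1 and may depend on $\nu,\gamma,\sigma$ elsewhere. The symbols $\tilde O,\tilde\Theta$ hide logarithmic factors.

## A Extended related work

**Guided diffusions.** Adding a Brownian-bridge drift to a non-linear diffusion is a classical way to propose conditioned paths, which are then corrected by importance weights [8]. Equation (3) is an uncorrected proposal of this kind, with the guidance of [14]. It is known that adding scores does not sample a product of densities [9], and that guidance distorts simple mixtures [7]. Recent work studies the bias of diffusion posterior samplers through Feynman–Kac formulas [17] and finite-sample priors [6]. Our question is the rate at which the error vanishes as data accumulate.

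**Posterior sampling with guarantees.** The general problem is cryptographically hard [11]. Parulekar et al. [15] describe early commitment to a mode as the obstacle, and prove weaker guarantees for annealed Langevin dynamics. Theorem 6 turns such commitment into regret. Jiao et al. [12] prove asymptotic correctness results for a different sampler.

**Approximate Thompson sampling.** Phan et al. [16] construct small inference errors that cause linear regret. We instead compute the effect of one specific approximation. The assumption of Theorem 4 is a form of covariate diversity, under which greedy algorithms also learn [5].

## B Posterior derivations

### B.1 Derivation of (2)

The shared-parameter recursions of [4] start from $\bar G_0=G$ and $\bar B_0=Gy$ and read
$$\bar\Sigma_{\ell-1}=(\delta_\ell^{-1}I+\bar G_{\ell-1})^{-1},\quad \bar G_\ell=\delta_\ell^{-1}I-\delta_\ell^{-2}\bar\Sigma_{\ell-1},\quad \bar B_\ell=\delta_\ell^{-1}\bar\Sigma_{\ell-1}\bar B_{\ell-1}.$$
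The step from $\psi_\ell$ has mean $\bar\Sigma_{\ell-1}(\delta_\ell^{-1}f_\ell(\psi_\ell)+\bar B_{\ell-1})$ and covariance $\bar\Sigma_{\ell-1}$. Since $(I+\delta G_s)^{-1}G_s=G_{s+\delta}$, induction gives $\bar G_\ell=G_{\tau_\ell}$ and $\bar B_\ell=G_{\tau_\ell}y$. This yields (2).

### B.2 Two energies

Define
$$U=-s\log\int e^{-|\psi-m|^2/(2s)}\nu(dm),\qquad W=\tfrac12|\psi-y|_M^2,\qquad V=W+U,\qquad H=W-U.$$
The gradients of $U$ and $W$ are $\xi=\psi-D_s(\psi)$ and $g=M(\psi-y)$, so the drift of (3) is $-(\xi+\gamma g)$. We have
$$U=\tfrac12\mathbb E_{\nu_{s,\psi}}|\psi-m|^2+s\,\mathrm{KL}(\nu_{s,\psi}\|\nu)$$
and $0\preceq M\preceq I$. Hence $|\xi|^2\le2U$ and $|g|^2\le2W$.

Let $T$ be the trace of the covariance of $\nu_{s,\psi}$. Differentiation gives
$$\partial_uU=-U+\tfrac12(|\xi|^2+T),\qquad \operatorname{tr}\nabla^2U=d-T/s,\qquad \partial_uW=-W+\tfrac12|g|^2.$$
The terms in $T$ cancel in the generator, and
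$$\mathcal LU=-U-\tfrac12|\xi|^2-\gamma\,\xi^\top g+\tfrac{sd}2,\qquad \mathcal LW=-W-(\gamma-\tfrac12)|g|^2-\xi^\top g+\tfrac s2\operatorname{tr}M.\tag{4}$$
Completing the square in $\xi$ gives $\mathcal LV\le-V+3|g|^2+sd$. Since $|g|^2\le2s\|G\|V$,
$$\mathcal LV\le-V/2+sd\qquad\text{when }s\|G\|\le1/12.\tag{5}$$

Now suppose that $G\succeq I/r$ and $\varepsilon:=r/s\le1$. Then $M\succeq I/(1+\varepsilon)$, so
$$|\psi-y|^2\le2(1+\varepsilon)W,\qquad |g|^2\ge2(1-\varepsilon)W.\tag{6}$$
For $\varepsilon<1$, we have $|\psi-m|^2\le|\psi-y|^2/(1-\varepsilon)+|m-y|^2/\varepsilon$. Inserting this into the definition of $U$ yields
$$U\le\frac{1+\varepsilon}{1-\varepsilon}W+s\kappa,\qquad\text{and hence}\qquad H\ge-\varepsilon V-s\kappa.\tag{7}$$
For $\gamma=1$, adding and subtracting the identities (4), and using the gradient bounds and (6), gives
$$\mathcal LV\le-|\xi+g|^2+sd,\qquad \mathcal LH\le-H+U-\tfrac12|g|^2\le-2H+\varepsilon V.\tag{8}$$
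The first inequality in (8) holds for all $s$.

### B.3 Proof of Proposition 1

On bounded time intervals, the coefficients of (3) are globally Lipschitz. By (5), $\mathbb EV_u=O(e^{-u/2})$. The drift is therefore almost surely integrable on $[0,\infty)$, and the noise has finite total variance, so $Z_u$ converges. Both $\operatorname{dist}(Z_u,\operatorname{supp}\nu)^2$ and $|D_s(Z_u)-Z_u|^2$ are at most $2U_u$. Hence $\tilde\theta\in\operatorname{supp}\nu$ and $D_s(Z_u)\to\tilde\theta$ in probability.

On $[\tau_1,1]$, (2) is the Euler scheme for (3) in the variable $s$, up to $O(\delta_\ell^2)$ corrections of at most linear growth in the step means and covariances. Thus $\psi_1$ converges in law to $Z_{\log(1/\tau_1)}$. The last step returns $D_{\tau_1}(\psi_1)$ up to an $L^2$ error $O(\sqrt{\tau_1})$. Let $\tau_1\to0$. ∎

If $G=0$, then (3) is the time reversal of the noising process [3], so $\tilde\theta\mid Z_0\sim\nu_{1,Z_0}$. Consequently,
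$$\frac{dQ}{d\nu}(m)=\mathbb E_{\psi\sim\mathcal N(m,I)}\Big[\Big(\int e^{\psi^\top m'-|m'|^2/2}\nu(dm')\Big)^{-1}\Big].$$
Jensen's inequality in $\psi$ bounds this below by $e^{-1}$, and Jensen's inequality in $m'$ bounds it above by $e^2$.

## C Proofs for the posterior approximation

### C.1 Proof of Theorem 2

Set $b=d+\kappa$, $\eta=1/\Lambda$, $\delta=\eta/10$ and $v_\star=(100b/\delta)^2$. With $\alpha=1-2\eta$ and $\beta=1-\eta$, define
$$v=v_\star+V/s,\qquad J=H/s+\delta\sqrt v,\qquad \Phi=v^\alpha J^\beta,\qquad \zeta=\inf\{u\ge0:\varepsilon\sqrt v\ge\delta/100\}.$$
Note that $\zeta\le\log(1/r)\le\Lambda$. Before $\zeta$, (7) gives $H/s\ge-0.02\,\delta\sqrt v$, so $J\ge0.98\,\delta\sqrt v\ge1$.

**(I) Drift of $\Phi$ before $\zeta$.** The diffusion vectors of $v$, $H/s$ and $J$ are
$$p=\frac{g+\xi}{\sqrt s},\qquad q=\frac{g-\xi}{\sqrt s},\qquad j=q+\frac{\delta p}{2\sqrt v}.$$
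Since $|p|^2\le4v$, we have $|j-q|\le\delta$. By (8), $v_\star\ge d$, and concavity of the square root,
$$\mathcal Lv\le v-|p|^2,\qquad \mathcal LJ\le-J+\delta\sqrt v\Big(1.51-\frac{|p|^2}{2v}\Big).$$
In Itô's formula for $\mathcal L\Phi/\Phi$, the second-order term in $v$ is nonpositive, and the one in $J$ equals $-\beta\eta|j|^2/(2J^2)$. Because $\eta v\ge1$, the cross term satisfies
$$\frac{\alpha\beta\,p^\top j}{vJ}\le\frac{\beta\eta|j|^2}{4J^2}+\frac{\alpha^2\beta|p|^2}{\eta v^2}\le\frac{\beta\eta|j|^2}{4J^2}+\frac{\alpha|p|^2}v.$$
Writing $\iota=\delta\sqrt v/J$, we obtain
$$\frac{\mathcal L\Phi}\Phi\le-\eta+\beta\iota\Big(1.51-\frac{|p|^2}{2v}\Big)-\frac{\beta\eta|j|^2}{4J^2}.\tag{9}$$

Suppose that $v\ge100v_\star$. Then $2W/s=(V+H)/s\ge0.98v$, and (6) gives $|g|^2/s\ge0.97v$. Hence $|p|+|q|\ge2|g|/\sqrt s\ge1.96\sqrt v$. There are two cases.

- If $|p|^2\ge3.02v$, the right side of (9) is negative.
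- Otherwise $|p|\le1.74\sqrt v$, so $|j|\ge0.2\sqrt v$. The right side of (9) is then at most $-\eta+\beta(2\iota-\iota^2/\eta)\le0$.

If instead $v<100v_\star$, then $\mathcal L\Phi\le2\iota\Phi\le2\delta v^{3/2}$. Thus $\mathcal L\Phi\le C\delta v_\star^{3/2}$ at all times before $\zeta$.

**(II) Energy at $\zeta$.** The definition of $\kappa$ gives $|y|\le1+\sqrt{2\kappa}$. The Gaussian $Z_0$ has mean of norm at most $|y|$ and covariance at most $I$, so $\mathbb EV_0^2\le Cb^2$. On $\{\zeta>0\}$ we have $\Phi_0\le v_0(V_0+\delta\sqrt{v_0})$. Therefore
$$\mathbb Ev_0^{3/2}\le Cv_\star^{3/2},\qquad\mathbb E[\Phi_0;\zeta>0]\le C\delta v_\star^{3/2}.$$
Step (I), localization and Fatou's lemma give $\mathbb E[\Phi_\zeta;\zeta>0]\le C\delta\Lambda v_\star^{3/2}$.

On $\{\zeta>0\}$, continuity gives $v_\zeta=(\delta/(100\varepsilon_\zeta))^2\le r^{-2}\le e^{2\Lambda}$. Hence
$$\Phi_\zeta\ge0.98\,\delta\,v_\zeta^{3/2-5\eta/2}\ge c\,\delta\,v_\zeta^{3/2}.$$
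Including the event $\{\zeta=0\}$, we get $\mathbb Ev_\zeta^{3/2}\le C\Lambda v_\star^{3/2}$. Since $s_\zeta\le100r\sqrt{v_\zeta}/\delta$,
$$\mathcal E:=\mathbb E[V_\zeta+ds_\zeta]\le\mathbb E[s_\zeta v_\zeta]\le Crb^3\Lambda^5.$$
By (6), $\mathbb E|Z_\zeta-y|^2\le4\mathcal E$.

**(III) Displacement after $\zeta$.** Let $u_1=\log(12\|G\|)\in[\zeta,\Lambda]$. The first inequality in (8) gives
$$\mathbb EV_{u_1}+\mathbb E\int_\zeta^{u_1}|\xi+g|^2du\le\mathcal E.$$
By Cauchy–Schwarz, the integrated drift on $[\zeta,u_1]$ has second moment at most $\Lambda\mathcal E$. For $u\ge u_1$, (5) gives $\mathbb EV_u\le3\mathcal Ee^{-(u-u_1)/2}$. Since $|\xi+g|^2\le4V$, Minkowski's inequality bounds the second moment of the remaining integrated drift by $C\mathcal E$. The noise after $\zeta$ has second moment $d\,\mathbb Es_\zeta\le\mathcal E$. Altogether, $\mathbb E|\tilde\theta-y|^2\le C\Lambda\mathcal E$. ∎

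### C.2 Lemmas for finitely supported priors

Let $\nu$ have finite support, and let $\Delta_0$ be the smallest distance between atoms.

**Lemma 7.** *For every atom $\theta$ and all $G,y$,*
$$Q(\{\theta\})\ge\exp\Big(-\tfrac12\big(\max(1,\gamma)|y-\theta|_G+C\big)^2\Big).$$

*Proof.* Let $dZ'=-(I+\gamma M)(Z'-\theta)du+\sqrt s\,dB$ with $Z'_0\sim\mathcal N(\theta,(I+G_1)^{-1})$. Then $Z'_u-\theta$ is centered Gaussian with covariance at most $sI$, and $Z'_u\to\theta$. Data processing and Girsanov's theorem give
$$-2\log Q(\{\theta\})\le|G_1(y-\theta)-\theta|^2_{(I+G_1)^{-1}}+\mathbb E\int_0^1\Big|\gamma G_s(y-\theta)+\frac{D_s(Z')-\theta}s\Big|^2ds.$$
We have $\int_0^1G_s^2ds=G-G_1$ and $G_1^2(I+G_1)^{-1}\preceq G_1$. Also, $|D_s(\psi)-\theta|\le Ce^{-\Delta_0^2/(4s)}$ when $|\psi-\theta|\le\Delta_0/4$. With a Gaussian tail bound, this gives $\mathbb E|D_s(Z')-\theta|^2\le Ce^{-c/s}$. The triangle inequality, applied to the square root of the displayed sum, finishes the proof. ∎

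For an atom $m$, define the margin
$$h_m(\psi)=\min_{m'\ne m}\tfrac12\big(|\psi-m'|^2-|\psi-m|^2\big),$$
where $m'$ ranges over the other atoms. It is 2-Lipschitz, and $\{h_m>0\}$ is the open Voronoi cell of $m$.

Let $Z^m$ solve (3) with $D_s$ replaced by $m$, using the same Brownian motion and starting from $Z_{u_0}$ at a time $u_0$. This equation is linear, so
$$Z_u^m=m+R_u(Z_{u_0}-m)+S_u(y-m)+N_u.\tag{10}$$
The matrices $R_u,S_u$ are functions of $G$ and tend to zero. They satisfy $0\preceq R_u\preceq I$ and $0\preceq S_u\preceq\frac\gamma{1+\gamma}I$, and $S_u$ vanishes on $\ker G$.

In an eigenbasis of $G$, each coordinate of the noise $N_u$ has variance at most $s$. On a unit time interval, it is a Gaussian martingale times a deterministic factor in $[e^{-3},1]$. Summing maximal inequalities over these intervals gives, uniformly in $G$ and $u'\ge u_0$,
$$\mathbb P\big(|N_u|>s^{0.45}\text{ for some }u\ge u'\big)\le C\exp(-ce^{u'/10}).\tag{11}$$
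In particular, $Z^m_u\to m$.

**Lemma 8 (Trapping).**

*(i) Let $u_0$ be large enough, depending only on $\nu$. Then $\tilde\theta=m$ on the event that $h_m(Z_u^m)\ge2s^{3/4}$ for all $u\ge u_0$.*

*(ii) For fixed $u_0>0$ and a fixed open ball, the probability that $Z_{u_0}$ lies in the ball is bounded away from zero, uniformly over $G$ and $|y|\le2$.*

*(iii) Let $\mathcal K\subset\{h_m>0\}$ be compact. There is $c>0$ with the following property. If $|y|\le2$ and $m+S(y-m)\in\mathcal K$ for every function $S$ of $G$ that vanishes on $\ker G$ and satisfies $0\preceq S\preceq\frac\gamma{1+\gamma}I$, then $Q(\{m\})\ge c$.*

*Proof.* (i) While $h_m(Z_u)\ge s^{3/4}$, we have $|D_s(Z_u)-m|\le Ce^{-s^{-1/4}}\le s^2$. Hence
$$|Z_u-Z_u^m|\le\int_{u_0}^ue^{-(u-u')}e^{-2u'}du'\le s.$$
Since $2s<s^{3/4}$, the margin of $Z$ never falls to $s^{3/4}$. Thus $Z_u\to m$.

(ii) Deleting $D_s$ from (3) gives a Gaussian at time $u_0$ whose mean is bounded and whose covariance lies between $cI$ and $CI$. Since $|D_s|\le1$, the Girsanov density of this process with respect to $Z$ on $[0,u_0]$ has bounded second moment. Apply Cauchy–Schwarz.

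(iii) Choose a neighborhood of $\mathcal K$ on which $h_m$ is bounded away from zero, and take $u_0$ large. By (ii), $Z_{u_0}$ is close to $m$ with probability bounded below. Conclude by (10), (11) and (i). ∎

### C.3 Proof of Theorem 3

Let $o=(\theta+m)/2$. Since $\theta,m$ are neighbors, each third atom $m'$ satisfies $|\psi-m'|^2-|\psi-m|^2>0$ at $\psi=o$ and at $\psi=m$. This expression is affine in $\psi$, so it is bounded away from zero on a neighborhood of the segment $[o,m]$. Also, $\kappa\le z^2/2+C$.

**(a) Weight below one.** The segment from $m$ to $m+\frac\gamma{1+\gamma}(\theta-m)$ lies in $\{h_m>0\}$. Apply Lemma 8(iii) to a compact neighborhood of it.

**(b) Weight one.** The upper bound follows from Theorem 2 and Markov's inequality.

For the lower bound, put $\Delta=|m-\theta|$ and $\mathbf e=(m-\theta)/\Delta$. Fix a small $s_0=e^{-u_0}$ depending only on $\nu$, and then take $r$ small. By Lemma 8(ii), we may condition on $Z_{u_0}$ and assume that it lies within $\sqrt{s_0}$ of $o+2\sqrt{s_0}\,\mathbf e$.

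Let $Y$ be $Z^m$ with $y$ replaced by $\theta$ after time $u_0$. By (10), $|Z^m-Y|\le r^{2/5}$. Put $x=\mathbf e^\top(Y-o)$. The component of $Y-o$ orthogonal to $\mathbf e$ is independent of $x$. By (11), its norm stays below $2s_0^{0.45}$ with probability at least $1/2$.

*Change of variables.* Here $M=s/(s+r)$ is a scalar, and
$$dx=\big[(1-M)\Delta/2-(1+M)x\big]du+\sqrt s\,\mathbf e^\top dB.$$
Set
$$\chi(s)=s(s+r),\qquad w=x/\chi,\qquad t=\int_s^{s_0}\chi(s')^{-2}ds',\qquad \mu=r\Delta/2.$$
We have $\partial_u\log\chi=-(1+M)$ and $1-M=rs/\chi$. So, in the clock $t$, the process $w$ is a standard Brownian motion with constant drift $\mu$. It starts from $w_0\in[\frac12s_0^{-3/2},3s_0^{-3/2}]$. The event $\mathcal S$ that it stays positive forever has probability
$$\mathbb P(\mathcal S)=1-e^{-2\mu w_0}\ge cr.$$
Moreover, $\chi\mu t\le\Delta/2$, because $\chi\mu t$ solves the noiseless equation for $x$ started at zero.

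*The range $r^{0.7}\le s\le s_0$.* Conditionally on $\mathcal S$, Doob's transform gives $w$ the drift $\mu\coth(\mu w)\in[1/w,\,1/w+\mu]$. By comparison, $\rho_t\le w_t\le\rho_t+\mu t$, where $\rho$ is a three-dimensional Bessel process started at $w_0$.

Such a process never hits zero and almost surely equals $t^{1/2+o(1)}$, by [10] and the law of the iterated logarithm. By scaling, there are absolute constants such that, with probability at least $1/2$,
$$c(1+t/w_0^2)^{29/60}\le\rho_t/w_0\le C(1+t/w_0^2)^{31/60}\qquad\text{for all }t.$$
For $r\le s\le s_0$, we have $\chi\asymp s^2$ and $1+t/w_0^2\asymp(s_0/s)^3$, again with absolute constants. Thus $cs^{0.55}s_0^{-0.05}\le\chi\rho_t\le Cs^{0.45}s_0^{0.05}$. For small $s_0$, this gives
$$s^{0.55}\le x\le\Delta/2+s^{0.45}.$$
In the present range $r^{2/5}\le s^{4/7}$, and $4/7>0.55$. Hence $\mathbf e^\top(Z^m-o)\ge2s^{3/4}/\Delta$.

*The range $s\le r^{0.7}$.* Write $x=\chi w_0+\chi\mu t+\mathbf e^\top N$, where $0\le\chi w_0\le3\sqrt{s_0}$. Integrating over $[s,2s]$ gives $t\ge s/(16\chi^2)$, so $\chi\mu t\ge\Delta r^{0.3}/64$. By (11), $|N|\le r^{0.315}$ throughout this range, except on an event whose probability, without conditioning on $\mathcal S$, is $o(r)$. So again $\mathbf e^\top(Z^m-o)\ge2s^{3/4}/\Delta$.

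*Conclusion.* With probability at least $\mathbb P(\mathcal S)/4-o(r)$, all these bounds hold. The margin of $Z^m$ against $\theta$ is then $\Delta\,\mathbf e^\top(Z^m-o)\ge2s^{3/4}$. Also, $Z^m$ stays within $Cs_0^{0.45}$ of $[o,m]$, where its margin against every third atom is bounded away from zero. Lemma 8(i) gives $\tilde\theta=m$.

**(c) Weight above one.** Put $\vartheta=\gamma-1\in(0,1]$ and $b=d+\kappa$. We may assume that $|y-\theta|\le\Delta_0/16$. Otherwise $z^2\ge c/r$, and the claim is trivial for large $C$.

By (4), (6), (7) and $|\xi^\top g|\le U+W$, there is $\varepsilon_0\in(0,1)$, depending only on $\gamma$, such that for $\varepsilon\le\varepsilon_0$,
$$\mathcal LW\le U-(2\gamma-1)(1-\varepsilon)W+\tfrac{sd}2\le-\tfrac32\vartheta W+sb.$$
The process $X=W/s^\vartheta$ therefore has drift at most $b-\vartheta X/2$ and squared diffusion coefficient at most $2X$. Hence
$$\mathcal Le^{\vartheta X/4}\le\tfrac\vartheta4e^{\vartheta X/4}(b-\vartheta X/4)\le e^{Cb}.$$
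Also $\mathbb Ee^{\vartheta X_0/4}\le e^{Cb}$. At $u_0=\log(\varepsilon_0/r)$, Markov's inequality and (6) give
$$\mathbb P(|Z_{u_0}-y|>\Delta_0/16)\le(1+u_0)\exp(Cb-cr^{-\vartheta}).$$
Outside this event, (10) and (11) keep $Z^\theta$ within $\Delta_0/4$ of $\theta$, except with probability $C\exp(-cr^{-1/10})$. Apply Lemma 8(i). ∎

## D Regret proofs

### D.1 Proof of Theorem 4

Let $F_t$ be the Gram matrix of the first $t$ played features. Given the past, the sample lies in $\operatorname{supp}\nu$ and is independent of the new context. Each increment of $F_t$ thus has conditional mean at least $\lambda I$. The adapted matrix Chernoff inequality [18] gives
$$\mathbb P\big(\lambda_{\min}(F_t)<\lambda t/2\big)\le de^{-\lambda t/8}.$$
Fix $t\ge t_0=(2+2\sigma^2+8\log(dn))/\lambda$ and put $r=2\sigma^2/(\lambda t)\le1$. With probability at least $1-1/n$, we have $F_t\succeq I$ and $G\succeq I/r$.

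The self-normalized bound [1, Theorem 1] states that, with probability at least $1-1/n$,
$$|F_t(y-\theta)|^2_{(I+F_t)^{-1}}\le\sigma^2\big(2\log n+\log\det(I+F_t)\big).$$
On both events, $|y-\theta|^2/r\le|y-\theta|_G^2=\tilde O(d)$.

Partition the unit ball into $J\le(1+4/\sqrt r)^d$ sets of diameter at most $\sqrt r$. With probability at least $1-1/n$, the set containing $\theta$ has mass at least $1/(nJ)$. Then
$$\kappa\le1+|y-\theta|^2/r+\log(nJ)=\tilde O(d).$$
On these three events, Theorem 2 bounds the expected regret of round $t+1$ by $2\,\mathbb E_Q|\tilde\theta-\theta|=\tilde O(d^{3/2}\sqrt r)$. Otherwise, and for $t<t_0$, that regret is at most 2. Sum over $t$. ∎

### D.2 Proof of Theorem 5

Fix an atom $\theta$ and draw each arm's reward sequence in advance. Let $y_{a,k}$ be the mean of the first $k$ rewards of arm $a$. We set $y_{a,0}=\theta_a$, a value that the sampler does not use. Since $\nu$ is a product and $G$ is diagonal, the coordinates of (3) are independent. Let $Q_{a,k}$ be the law of coordinate $a$ after $k$ pulls. It is a one-dimensional sampler with precision $k/\sigma^2$.

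**(I) Lower bounds.** The support of $\nu$ is a grid on which the best arm is not constant. So there are an atom $\theta$ and an arm $a$ such that raising $\theta_a$ to the next value $m$ in its support changes the best arm. The best arm $a_*$ of $\theta$ then differs from $a$, and $m>\theta_{a_*}$. Work on this instance.

Almost surely, $|y_{a',k}-\theta_{a'}|\le(\sigma^2/k)^{2/5}$ for all arms $a'$ and all large $k$. For such $k$, Theorem 3 bounds $Q_{a,k}(\{m\})$ from below, and Lemma 8(iii) bounds $Q_{a_*,k}(\{\theta_{a_*}\})$ away from zero. Lemma 7 shows that both are positive for the finitely many remaining $k$.

Condition on the reward sequences, and let $N$ be the current number of suboptimal pulls. If $\tilde\theta_a=m$ and $\tilde\theta_{a_*}=\theta_{a_*}$, the next pull is suboptimal. Hence there is $c'>0$, depending on the sequences, such that a suboptimal pull has probability at least $c'$ if $\gamma<1$, and at least $c'/(N+1)$ if $\gamma=1$.

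The first case gives linear regret. In the second, the expected time to reach $k$ suboptimal pulls is at most $k^2/c'$. By Markov's inequality, $\lfloor\sqrt{c'n/2}\rfloor$ such pulls occur by round $n$ with probability at least $1/2$. To finish, restrict to a positive-probability set of sequences on which $c'$ is bounded below.

**(II) Upper bounds.** Let $\gamma\ge1$, and fix any atom $\theta$ with best arm $a_*$. Put $p_{a,k}=Q_{a,k}(\{\theta_a\})$. Given the reward sequences, for any integer $1\le k_0\le n$, the expected number of suboptimal pulls is at most
$$Kk_0+Kn\max_{a,\;k_0\le k\le n}(1-p_{a,k})+\sum_{k<n}\Big(\frac1{p_{a_*,k}}-1\Big).\tag{12}$$
The first two terms count the rounds in which the played arm $a$ has $\tilde\theta_a\ne\theta_a$.

For the rest, we use the comparison of Agrawal and Goyal [2]. In any other suboptimal round, the event $\mathcal F=\{\max_{a\ne a_*}\tilde\theta_a<\theta_{a_*}\}$ holds and $\tilde\theta_{a_*}\ne\theta_{a_*}$. Given a past with $k$ pulls of $a_*$, independence yields
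$$\mathbb P(\mathcal F,\tilde\theta_{a_*}\ne\theta_{a_*})=\Big(\frac1{p_{a_*,k}}-1\Big)\mathbb P(\mathcal F,\tilde\theta_{a_*}=\theta_{a_*})\le\Big(\frac1{p_{a_*,k}}-1\Big)\mathbb P(A_t=a_*).$$
Summing over rounds proves (12).

Let $z_{a,k}=\sqrt k\,|y_{a,k}-\theta_a|/\sigma$. The event $\mathcal G$ that $z_{a,k}^2\le4\log n$ for all $a$ and $k\le n$ fails with probability at most $2K/n$. Its complement contributes $O(1)$ regret. By Lemma 7,
$$\mathbb E[1/p_{a_*,k};\mathcal G]\le C+\int_0^{2\sqrt{\log n}}e^{(\gamma z+C)^2/2-z^2/2}dz\le n^{2(\gamma^2-1)+o(1)}.\tag{13}$$

Suppose that $\gamma=1$. On $\mathcal G$, Theorem 3(b) gives $1-p_{a,k}\le\Gamma/(k+1)$ with $\Gamma=C\log^9n$. With $k_0=\lceil\sqrt{n\Gamma}\rceil$, the first two terms of (12) are $O(\sqrt{n\Gamma})$. In the last sum, the terms with $k\ge2\Gamma$ contribute $O(\Gamma\log n)$, and the others contribute $n^{o(1)}$ in expectation by (13).

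Suppose that $\gamma>1$. On $\mathcal G$, Theorem 3(c) gives $1-p_{a,k}\le1/n$ for $k\ge k_0=\lceil\log^Cn\rceil$. The claim follows from (12) and (13). ∎

### D.3 Proof of Theorem 6

Work on the instance $\theta$, with reward sequences as in Appendix D.2. Every sample is an atom, so only arms selected by $P$ are played, and $G=GP$. Choose $\varrho\in(0,1)$ with $|P(\theta-m)|+\varrho<\min_{m'\ne m}|m'-m|$. If $|y-\theta|\le\varrho$, every matrix $S$ in Lemma 8(iii) satisfies
$$|S(y-m)|=|SP(y-m)|\le\tfrac12\big(|P(\theta-m)|+\varrho\big).$$
The closed ball of this radius around $m$ lies in $\{h_m>0\}$. Hence $Q(\{m\})\ge c$.

With positive probability, all running means of all arms stay within $\varrho/\sqrt K$ of their true values forever. To see this, force a long initial block of noise terms to be small and apply the strong law to the rest. Given such reward sequences, each round samples $m$, and so plays a suboptimal arm, with probability at least $c$. ∎

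### D.4 Regret of exact Thompson sampling

This baseline is of a standard type, and we include a proof for completeness. Let $\nu$ have finitely many atoms, each with a unique best arm, and let $\pi_t$ be the exact posterior before round $t$. Fix atoms $\theta,m$ with different best arms. One of these two arms, say $a$, has $\theta_a\ne m_a$. Let $N_t$ count its pulls before round $t$, and put $\omega_t=\sqrt{\pi_t(\theta)\pi_t(m)}$.

Pulling an arm $a'$ multiplies $\omega_t$, in conditional expectation, by $e^{-(\theta_{a'}-m_{a'})^2/(8\sigma^2)}$. So $\omega_te^{cN_t}$ is a supermartingale for some $c>0$. Moreover, arm $a$ is pulled with conditional probability at least $\omega_t^2$. Therefore
$$\sum_{t\le n}\mathbb E\omega_t^2\le\sum_{t\le n}\mathbb P(A_t=a,\ cN_t\le\log n)+\sum_{t\le n}\mathbb E[\omega_t;\,cN_t>\log n]\le\frac{\log n}c+2.$$
The left side is the expected number of rounds in which $\theta$ is true and $m$ is sampled. Summing over pairs gives $\mathcal{BR}(n)=O(\log n)$. ∎
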